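# Varying coefficient models with arbitrarily autocorrelated measurement errors: conditions for identification up to scale

Claude

*Autonomous unpublished manuscript*

## Summary

We study time-varying regressions of a longitudinal response on current and past values of a mismeasured predictor. The latent predictor, its measurement error and the response error are assumed mutually uncorrelated at all times. The two error processes may have any autocovariance, and no instrument or replicate is available. We show that a linear equation in the observed cross-covariance can still determine all slope functions up to one common positive factor, for which we give sharp bounds.

In continuous time this holds for generic coefficient functions whenever the predictor vector has a nonsingular, Hölder continuous covariance and does not split into two uncorrelated parts. Under moment, design and smoothness conditions, two response times per subject then suffice to estimate the normalized coefficients at the one-dimensional nonparametric rate. For $p\ge2$ consecutive lags starting at lag $q$, a nonvanishing leading coefficient and generic covariances, $q+3p$ visits are necessary and sufficient. If exposure begins with the study and the concurrent effect never vanishes, we find all solutions of the equation for every mean square continuous predictor. In that setting there are no exceptional cases for analytic predictors, or for discrete lags of a nondegenerate predictor.

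*Some key words:* Distributed lag; Errors in variables; Historical functional linear model; Identifiability; Sparse longitudinal data.

## 1. Introduction

Repeated measurements of an exposure often have dependent errors. A subject who under-reports a nutrient at one visit tends to do so at the next, and a biomarker may be disturbed for weeks by a condition unrelated to the outcome. Such errors can be as smooth and persistent as the exposure itself.

Şentürk & Müller (2008) introduced the generalized varying coefficient model

$$y(t_j)=\beta_0(t_j)+\sum_{r=1}^p\beta_r(t_j)\,x(t_{j-q-r+1})+\epsilon(t_j),\qquad j=q+p,\ldots,T, \tag{1}$$

with window width $p$ and lag $q$, where only $w=x+e$ is observed in place of $x$. They assumed that $e$ is independent over time and used the subject's earlier measurements as instruments. That assumption is essential to their method. For $p=1$ and $q=0$, their estimator converges to

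$$\beta_1(t_j)\,\frac{\mathrm{cov}\{x(t_j),x(t_{j-1})\}}{\mathrm{cov}\{x(t_j),x(t_{j-1})\}+\mathrm{cov}\{e(t_j),e(t_{j-1})\}},$$

so correlated errors can distort both the size and the shape of the coefficient function.

We ask what can be learned when nothing is assumed about the autocovariances of $e$ and $\epsilon$. No measurement is then a valid instrument. However, suppose that $y(t)=\beta_0(t)+\beta(t)x(t)+\epsilon(t)$, with $x$, $e$ and $\epsilon$ mutually uncorrelated. Whenever the denominator on the right is nonzero,

$$\frac{\beta(t)}{\beta(s)}=\frac{\mathrm{cov}\{y(t),w(s)\}}{\mathrm{cov}\{y(s),w(t)\}}, \tag{2}$$

because the covariance of $x$ is symmetric and cancels. Nothing cancels when there are several lags or predictors. We show that symmetry nevertheless determines all coefficient functions up to one positive number, under conditions that do not involve the error covariances. Their shapes, signs, zeros and relative sizes are then identified.

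Existing corrections mostly restrict the errors. Şentürk & Müller (2010) assume white noise. Panel methods use structured error covariances, external variables or higher moments (Griliches & Hausman, 1986; Meijer, Spierdijk & Wansbeek, 2017; Hayakawa & Yamagata, 2026). For functional predictors, Chakraborty & Panaretos (2017) require an analytic predictor and a banded error covariance, Chen, Guo & Qiao (2022) use dependence between curves, and Cai, Xie & Ogden (2026) specify the error correlation parametrically. These assumptions also deliver the scale, which ours cannot.

Non-Gaussianity is another source of identification (Reiersøl, 1950; Ben-Moshe, 2021), and we do not use it. Without it, a cross-sectional regression on several mismeasured predictors may leave even the signs undetermined (Klepper & Leamer, 1984).

The closest earlier work concerns stationary series and time-invariant filters. Anderson & Deistler (1984) and Green & Anderson (1986) allowed arbitrary noise spectra and described the compatible transfer functions through the cross-spectrum. The idea that the cross-covariance alone is informative is found there. In their scalar setting our basic equation says that the cross-spectrum reveals the phase of the filter. Their factorization arguments require stationarity and constant coefficients, and we assume neither. Comparisons of cross-lagged covariances such as (2) also have a history in panel analysis (Kenny, 1975).

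Identification is treated in §2 and estimation from sparse data in §3. Examples in §4 show why the qualifications in the theorems are needed, and §5 discusses their scope. Technical conditions and proofs are collected in the Appendix.

## 2. Identification under arbitrarily autocorrelated errors

All models considered here have the form

$$y(t)=\beta_0(t)+(Bx)(t)+\epsilon(t),\qquad w(a)=x(a)+e(a). \tag{3}$$

The index $a$ ranges over predictor times, or over pairs of times and predictors. The signal $v(t)=(Bx)(t)$ is a finite linear combination of the $x(a)$, except in §2.4, where integrals are allowed. Measurement error in the response is absorbed in $\epsilon$.

Condition (C1), that $x$, $e$ and $\epsilon$ are mutually uncorrelated, is assumed throughout. Given $B$, the intercept is determined by the means, so all variables are centred in this section.

### 2.1 The symmetry equation and the scale

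Call $\tilde B$ *compatible* if some model (3) with operator $\tilde B$, satisfying (C1), reproduces all covariances of $(y,w)$. For Gaussian data, no amount of observation distinguishes compatible operators.

Let $C(s,a)=\mathrm{cov}\{y(s),w(a)\}=\mathrm{cov}\{v(s),x(a)\}$. If $\tilde B$ is compatible, applying it to the second argument of $C$ gives the covariance of the signal in the alternative model. Hence

$$\{\tilde BC(s,\cdot)\}(t)=\{\tilde BC(t,\cdot)\}(s)\qquad\text{for all }s,t. \tag{4}$$

This equation is linear in $\tilde B$ and has observable coefficients. In terms of the true predictor it reads

$$\mathrm{cov}\{Bx(s),\tilde Bx(t)\}=\mathrm{cov}\{\tilde Bx(s),Bx(t)\}.$$

Every multiple of $B$ solves (4), and we first determine which multiples are compatible. Let $\rho_w$ be the supremum of the correlation between a finite linear combination of values of $w$ and one of values of $v$. Define $\rho_y$ in the same way, with $y$ in place of $w$.

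**Proposition 1.** *If $v$ is not identically zero, then $\rho_w,\rho_y>0$, and $\lambda B$ is compatible if and only if*

$$\rho_w^2\le\lambda\le\rho_y^{-2}.$$

Whenever (4) has only the solutions $\lambda B$, the identified set is therefore exactly this line segment. For one time point and one predictor, its ends are the direct and reverse regressions of Frisch (1934).

One additional zero covariance removes the remaining ambiguity. The alternative signal has covariance $\lambda\,\mathrm{cov}(v)$. Thus $\lambda=1$ if $\epsilon(s)$ and $\epsilon(t)$ are known to be uncorrelated for a single pair with $\mathrm{cov}\{y(s),y(t)\}\ne0$.

### 2.2 Identification in continuous time

Let $X(t)$ be a vector of $p$ latent predictors with contaminated version $W(t)$, and consider

$$y(t)=\beta(t)^{\mathrm T}X(t)+\epsilon(t),\qquad t\in\mathcal I. \tag{5}$$

The components of $X(t)$ may be different covariates, lagged values or weighted averages of the past. Put

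$$\Gamma(t,s)=\mathrm{cov}\{X(t),X(s)\},\qquad c(s,t)=\mathrm{cov}\{W(t),y(s)\}=\Gamma(t,s)\beta(s).$$

For a candidate coefficient function $b$, equation (4) becomes

$$b(t)^{\mathrm T}c(s,t)=b(s)^{\mathrm T}c(t,s),\qquad s,t\in\mathcal I. \tag{6}$$

Call $\beta$ *regular* if every solution of (6) is a constant multiple of $\beta$ and, for each $t$, the vectors $\{c(s,t):s\in\mathcal I\}$ span $\mathbb R^p$.

Call $X$ *reducible* if there are idempotent matrices $\Pi(t)\ne0,I_p$ such that $\Pi(t)X(t)$ and $\{I_p-\Pi(s)\}X(s)$ are uncorrelated for all $s,t$. A reducible process consists of two uncorrelated processes, each of which carries its own scale in (6). This is the only obstruction for generic coefficients.

**Theorem 1.** *Assume (C1) and (C2).*

*(a) If $X$ is irreducible, there are times $s_1,\ldots,s_K$ and a closed Lebesgue null set $\mathcal N\subset\mathbb R^{pK}$, depending only on $\Gamma$, such that $\beta$ is regular whenever $\{\beta(s_1),\ldots,\beta(s_K)\}\notin\mathcal N$.*

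*(b) If $X$ is reducible, no $\beta$ is regular.*

*(c) Let $X(t)=\{x(t-u_1),\ldots,x(t-u_p)\}^{\mathrm T}$ with $u_1<\cdots<u_p$. Suppose that the covariance matrix of $x$ at any finite set of distinct times is nonsingular, and that $\mathcal I$ has length at least $2(u_p-u_1)$. Then $X$ is irreducible.*

The exceptional coefficient functions in (a) are nowhere dense in $C^k(\mathcal I)$ for every $k$. They have probability zero under any prior whose finite-dimensional distributions have densities.

Parts (a) and (c) cover the continuous-time version of (1) with no genericity assumption on the predictor. They apply, for example, to the Ornstein–Uhlenbeck process. For that process the lagged instruments of Şentürk & Müller (2008) fail when $p\ge2$, even under independent errors, because the cross-covariance of two disjoint windows has rank one.

### 2.3 The number of visits, window width and lag

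We return to model (1), with finitely many visits, and write $G$ for the $T\times T$ covariance matrix of $x$. Now the coefficients are fixed and $G$ is generic. Constant coefficients and redundant lags are therefore covered.

**Theorem 2.** *Consider model (1) with $p\ge2$, under (C1).*

*(a) Suppose that $\beta_1(t_j)\neq0$ for all $j$ and that $T\ge q+3p$. For all $G$ outside the zero set of a nonzero polynomial, which depends on $B$, the only solutions of (4) of the form (1) are the multiples of $B$.*

*(b) The same conclusion holds if $T\ge q+3p+3$ and, for some $r$, the functions $\beta_1,\ldots,\beta_{r-1}$ vanish identically while $\beta_r$ has no zeros.*

*(c) Suppose that $\beta_1$ has no zeros, that $q+p\le T<q+3p$, and that $x$, $e$ and $\epsilon$ have nonsingular covariance matrices. Then some compatible operator of the form (1) is not a multiple of $B$.*

The estimator of Şentürk & Müller (2008) is first defined at $q+2p$ visits. Generically, therefore, dropping serial independence costs exactly $p$ more visits and one scale factor.

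Under (b), one may fit a working window that extends beyond the true window at both ends. Multiplication by $\lambda$ preserves zeros, so the true lag and width are identified exactly.

### 2.4 Follow-up from the onset of exposure

Suppose that exposure starts at time zero, as with a treatment or a pregnancy. We can then allow a general history effect,

$$(Bx)(t)=\alpha(t)x(t)+\int_{[0,t)}x(s)\,\mathcal K(t,ds),\qquad 0\le t\le\tau. \tag{7}$$

Point masses in $\mathcal K$ give discrete lags, with terms before time zero omitted. A bounded density gives the combined concurrent and historical model that Kneip, Liebl & Otto (2026) study for an exactly observed predictor.

Let $H_t$ be the closed linear span of $\{x(s):s\le t\}$, and let $P_t$ be the orthogonal projection of $H_\tau$ onto $H_t$. The increments $dP_t$ extract the innovations of $x$ (Hida, 1960). For a continuous function $m$, define

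$$A_m=m(0)P_0+\int_0^\tau m(t)\,dP_t$$

as a limit of Riemann–Stieltjes sums in operator norm. This operator multiplies the innovation arriving at time $t$ by $m(t)$.

**Theorem 3.** *Let $B$ and $\tilde B$ have the form (7), assume (C1) and (C3), and put $m=\tilde\alpha/\alpha$. Then $\tilde B$ solves (4) if and only if*

$$\tilde Bx(t)=A_m\{Bx(t)\},\qquad 0\le t\le\tau. \tag{8}$$

*A solution satisfies $\tilde Bx(t)=m(0)Bx(t)$ for all $t$ in each of the following cases:*

*(a) $\tilde\alpha/\alpha$ is constant;*

*(b) $H_t=H_\tau$ for all $t>0$, as holds when the covariance of $x$ is real analytic on $[0,\tau]^2$;*

*(c) condition (C4) holds and, for some $\delta>0$ and all $t$, neither kernel has mass on $(t-\delta,t)$.*

*The same conclusion holds for $t\le\tau-\Delta$ in the following case:*

*(d) $x$ is wide-sense Markov with positive variances, both kernels are concentrated on $[t-\Delta,t)$ for some $\Delta<\tau$, and $\mathrm{cov}\{y(\tau),w(\tau-\Delta)\}\ne0$.*

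This theorem has no exceptional set. Under (C4), equality of signals implies equality of coefficients. Part (c) then identifies the number and locations of discrete lags, and their coefficient functions up to scale. Part (b) needs no bound on the window width and no band structure for the errors. By (a), the concurrent coefficient and the cross-covariance determine the whole signal for every mean square continuous predictor.

The purely historical model $Bx(t)=\int_0^t\beta(t,s)x(s)\,ds$ of Malfait & Ramsay (2003) is covered when $\beta$ and $\tilde\beta$ are continuously differentiable and $\beta(t,t)$ never vanishes. Differentiating (4) in $s$ and $t$ reduces it to (7) with $\alpha(t)=\beta(t,t)$. Integrating back gives (8), (a) and (b).

## 3. Estimation from sparse longitudinal data

### 3.1 Proposed estimates

Consider model (5) on $\mathcal I=[0,1]$, now with unknown means $\mu_y$ and $\mu_W$. Subject $i=1,\ldots,n$ contributes $(y_i,W_i)$ at two random times, $S_i$ and $S_i'$. In a lag model this amounts to two responses and their two predictor windows. The target is $\beta^*=\beta/\int_0^1\beta_1$.

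The first $\lfloor n/2\rfloor$ subjects provide pilot estimates. Let $\hat\mu_y$ and $\hat\mu_W$ be the averages of $y_i(S_i)$ and $W_i(S_i)$ over $\lceil n^{1/3}\rceil$ equal bins. Let $\hat c(s,t)$ be the cell average of $y_i(S_i)W_i(S_i')$ on a grid with $\lceil n^{1/5}\rceil$ bins per axis, minus $\hat\mu_y(s)\hat\mu_W(t)$.

For each remaining subject put

$$R_i=\{y_i(S_i)-\hat\mu_y(S_i)\}\{W_i(S_i')-\hat\mu_W(S_i')\},$$

and define $R_i'$ by exchanging the two times. For vector functions $a(s,t)$ and $b(t)$, write

$$Z_i(b)=b(S_i')^{\mathrm T}R_i-b(S_i)^{\mathrm T}R_i',\qquad D_ab(s,t)=b(t)^{\mathrm T}a(s,t)-b(s)^{\mathrm T}a(t,s).$$

Let $\nu$ be the smoothness of $\beta$. Let $\mathcal V$ consist of the $\mathbb R^p$-valued piecewise polynomials of degree at most $\lceil\nu\rceil-1$ on $J=\lceil n^{1/(2\nu+1)}\rceil$ equal intervals, and put $\mathcal V_0=\{g\in\mathcal V:\int g_1=0\}$. The estimator is the function $\hat\beta\in\mathcal V$ with $\int\hat\beta_1=1$ that solves the square linear system

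$$\sum_{i>n/2}D_{\hat c}\,g(S_i,S_i')\,Z_i(\hat\beta)=0\qquad\text{for all }g\in\mathcal V_0. \tag{9}$$

No error covariance is estimated.

### 3.2 Asymptotic properties

**Theorem 4.** *Assume (C1), (C2) and (C5), and let $\beta$ be regular. With probability tending to one, (9) has a unique solution, and*

$$\Big\{\int_0^1|\hat\beta(t)-\beta^*(t)|^2\,dt\Big\}^{1/2}=O_p\big(n^{-\nu/(2\nu+1)}\big).$$

This is the optimal rate for a function of one variable in ordinary regression without measurement error (Stone, 1982). Although (6) involves a covariance surface, neither its dimension nor its smoothness affects the rate.

## 4. Examples

*Example 1.* The exceptional set in Theorem 1(a) can contain nonzero smooth functions. Let $x$ be stationary, take lags $0,1,2$, and let $\beta\equiv(a,1,a)^{\mathrm T}$. The cross-covariance of two symmetric filters with the same centre is even. Hence every $b\equiv(a',1,a')^{\mathrm T}$ solves (6). This is the phase ambiguity of the stationary theory.

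*Example 2.* Markov covariances are exceptional in Theorem 2. Let $\tilde Bx(t_T)$ be the residual from regressing $x(t_{T-q})$ on $x(t_{T-q-1})$, and let $\tilde Bx(t_j)=0$ for $j<T$. For Markov $x$ this residual is uncorrelated with all earlier signals, so (4) holds.

*Example 3.* Nonconstant weights in (8) do occur. Let $x$, $e$ and $\epsilon$ be independent standard Brownian motions, and let $y=x+\epsilon$. For continuously differentiable $m$ with $1/2\le m\le2$, put

$$\tilde Bx(t)=m(t)x(t)-\int_0^tm'(s)x(s)\,ds=\int_0^tm\,dx.$$

Take independent Gaussian processes $\tilde x$, $\tilde e$ and $\tilde\epsilon$ that start at zero and have independent increments with variance rates $1/m$, $2-1/m$ and $2-m$. In both models, $y$ and $w$ have variance rate 2 and covariance rate 1. A purely concurrent effect is thus indistinguishable from a family of history effects.

## 5. Discussion

Under the conditions of §2, assumptions about the serial correlation of the errors are needed only to fix one number. Questions about when an exposure acts, in which direction, and how its effect changes over time can be answered without them.

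The results also have a nonlinear interpretation. Suppose that $x$ is Gaussian and that $y(t)$ is a square integrable function of $X(t)$ and a disturbance process, with $x$, $e$ and the disturbance independent. The residual from the linear projection of $y(t)$ on $X(t)$ is then uncorrelated with all of $x$ and $e$. Condition (C1) holds, and Theorem 1 applies to the projection coefficients.

Condition (C1) remains a substantive assumption. It excludes feedback from response errors to later predictors, and errors shared by the two measurements. Theorem 4 concerns a fixed regular $\beta$, and precision may be poor near the exceptional set. We have not derived limit distributions, or an estimator for the general kernels of §2.4.

## Appendix

*Technical conditions.*

(C1) The processes $x$, $e$ and $\epsilon$ have finite second moments and are mutually uncorrelated at all pairs of arguments. The errors $e$ and $\epsilon$ have mean zero.

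(C2) The interval $\mathcal I$ is compact and has positive length. The function $\Gamma$ is Hölder continuous on $\mathcal I^2$ with some exponent $\gamma\in(0,1]$, and every $\Gamma(t,t)$ is nonsingular.

(C3) Latent predictors are mean square continuous on $[0,\tau]$. The functions $\alpha$ and $\tilde\alpha$ are continuous, and $\alpha$ has no zeros. Each kernel is a signed measure, Borel measurable in $t$, with uniformly bounded total variation and with
$$\omega(\delta)=\sup_t|\mathcal K|\{t,(t-\delta,t)\}\to0\qquad(\delta\to0).$$

(C4) For every nonzero finite signed measure $\sigma$ on $[0,\tau]$, $\mathrm{var}(\int x\,d\sigma)>0$. This holds, for example, for any nonzero stationary process with a spectral density.

(C5) Subjects are independent and identically distributed. The times $S_i$ and $S_i'$ are independent of each other and of the processes, with a density $f$ bounded away from zero and infinity. The fourth moments of $y(t)$ and $W(t)$ are bounded, and $\mu_y$ and $\mu_W$ are Lipschitz continuous. The function $\beta$ belongs to a Hölder class of order $\nu>1/2$, and $\int\beta_1\ne0$.

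We repeatedly use the fact that a sufficiently small perturbation cannot lower the rank of a matrix.

*Proof of Proposition 1.* Write $v_\phi,y_\phi$ for the same finite linear combination of values of $v$ and of $y$. Define $w_\psi,x_\psi$ similarly. Since $\mathrm{cov}(y_\phi,v_{\phi'})=\mathrm{cov}(v_\phi,v_{\phi'})$,

$$\rho_y^2=\sup_\phi\mathrm{var}(v_\phi)/\mathrm{var}(y_\phi)>0.$$

A nonzero $v(t)$ lies in the closed span of $x$, so $C\ne0$ and $\rho_w>0$.

Suppose that $\lambda B$ is compatible. Its signal has cross-covariance $C$ with $w$. Applying $\lambda B$ to $C$ shows that this signal has covariance $\lambda\,\mathrm{cov}(v)$. Hence

$$\mathrm{cov}(v_\phi,w_\psi)^2\le\lambda\,\mathrm{var}(v_\phi)\,\mathrm{var}(w_\psi),\qquad\lambda\,\mathrm{var}(v_\phi)\le\mathrm{var}(y_\phi),$$

which gives both bounds.

Conversely, let $\bar x(a)$ be the projection of $x(a)$ onto the closed span of $v$. Then $B\bar x=v$ and $\mathrm{cov}(v,\bar x)=C$. Also $\bar x_\psi$ is the projection of $w_\psi$, so $\mathrm{var}(\bar x_\psi)\le\rho_w^2\mathrm{var}(w_\psi)$. For $\lambda$ within the bounds, the kernels

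$$\lambda^{-1}\mathrm{cov}(\bar x),\qquad\mathrm{cov}(w)-\lambda^{-1}\mathrm{cov}(\bar x),\qquad\mathrm{cov}(y)-\lambda\,\mathrm{cov}(v)$$

are therefore nonnegative definite. Independent Gaussian processes $\tilde x,\tilde e,\tilde\epsilon$ with these covariances, together with the operator $\lambda B$, reproduce the covariances of $(y,w)$. $\square$

*Proof of Theorem 1.* By compactness, choose $\eta>0$ such that the smallest singular value of $\Gamma(t,s)$ is bounded away from zero for $|t-s|\le\eta$. Consider the equations

$$A(t)\Gamma(t,s)=\Gamma(t,s)A(s)^{\mathrm T} \tag{A.1}$$

for $p\times p$ matrices $A(t)$. If $|t-s|\le\eta$, then $A(s)$ determines $A(t)$, and the two matrices have the same eigenvalues. In particular, a solution on $\mathcal I^2$ that equals $\lambda I_p$ at one time does so at all times.

*Step 1: $X$ is irreducible if and only if every solution of (A.1) on $\mathcal I^2$ is a constant multiple of $I_p$.* If $X$ is reducible, then

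$$\Pi(t)\Gamma(t,s)=\Pi(t)\Gamma(t,s)\Pi(s)^{\mathrm T}=\Gamma(t,s)\Pi(s)^{\mathrm T},$$

so $\Pi$ is a nonscalar solution.

Conversely, let $A$ be a nonscalar solution. Since $A(t)\Gamma(t,t)$ is symmetric, $A(t)$ is diagonalizable with real eigenvalues. These do not depend on $t$, and at least two are distinct. Take a polynomial equal to one at one eigenvalue and zero at the others, and let $\Pi(t)$ be its value at $A(t)$. Polynomials in $A$ also solve (A.1). As $\Pi$ is idempotent,

$$\Pi(t)\Gamma(t,s)\{I_p-\Pi(s)\}^{\mathrm T}=\Gamma(t,s)\Pi(s)^{\mathrm T}\{I_p-\Pi(s)\}^{\mathrm T}=0,$$

so $X$ is reducible.

*Step 2: reduction to finitely many times.* Let $X$ be irreducible. Consider finite sets $F\subset\mathcal I$ that contain both end points and have gaps of at most $\eta$. A solution of (A.1) on $F^2$ is determined by its value at the left end point. These values form a linear space, which can only shrink as $F$ grows.

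Choose $F$ to minimize the dimension of this space. Each solution on $F^2$ then extends uniquely to every larger finite set. By uniqueness the extensions agree, so they define a solution on $\mathcal I^2$. Step 1 shows that (A.1) has only scalar solutions on $F^2$, and the same holds for all finite supersets of $F$.

Fix an integer $k_0>1/\gamma+p-1$. Enlarge $F$ so that every $t\in\mathcal I$ is within $\eta/2$ of at least $k_0$ of its points.

*Step 3: a nonzero minor.* Replace each $t\in F$ by $p$ times $s_{t1},\ldots,s_{tp}\in\mathcal I$ within $\eta/2$ of $t$, with all $K=p|F|$ times distinct. Restricted to these times, (6) is a linear system in $pK$ unknowns. Its coefficients are linear in $\theta=(\theta_1,\ldots,\theta_K)$, where $\theta_k=\beta(s_k)$.

Take $\beta(s_{tr})$ to be the $r$th unit vector, and regard $b(s_{tr})^{\mathrm T}$ as the $r$th row of $A(t)$. As all $s_{tr}\to t$, the system converges to (A.1) on $F^2$, which has rank $pK-1$. Fix the times close enough that the rank is at least $pK-1$.

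Some minor $Q(\theta)$ of order $pK-1$ is now a nonzero homogeneous polynomial. When $Q(\theta)\ne0$, the solution space of the restricted system is spanned by $\theta$.

*Step 4: the spanning condition.* Let $\mathcal N_1$ be the set of $\theta$ for which some $t$ and some unit vector $a$ satisfy $a^{\mathrm T}\Gamma(t,s_k)\theta_k=0$ for all $k$. This set is closed by compactness.

Cover the pairs $(t,a)$ by $O(\delta^{-1/\gamma-p+1})$ sets, on each of which every $a^{\mathrm T}\Gamma(t,s_k)$ varies by at most $\delta$. Fix a pair $(t,a)$ in one of these sets. If $|\theta|\le R$ and the spanning condition fails within that set, then

$$|a^{\mathrm T}\Gamma(t,s_k)\theta_k|\le R\delta\qquad\text{for all }k.$$

For at least $k_0$ indices we have $|t-s_k|\le\eta$, so that $|a^{\mathrm T}\Gamma(t,s_k)|$ is bounded away from zero. These inequalities involve different blocks $\theta_k$, and hence confine $\theta$ to a set of volume $O(\delta^{k_0})$. Summing over the cover and letting $\delta\to0$ shows that $\mathcal N_1$ is null.

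*Step 5: parts (a) and (b).* Put $\mathcal N=\mathcal N_1\cup\{Q=0\}$. Let $\theta\notin\mathcal N$ and let $b$ solve (6). By Step 3, some $d=b-\lambda\beta$ vanishes at all $s_k$. Equation (6) then gives $d(t)^{\mathrm T}c(s_k,t)=0$ for all $k$ and $t$. Step 4 yields $d=0$, proving (a).

If $X$ is reducible, (A.1) shows that $\Pi^{\mathrm T}\beta$ solves (6). Regularity would give $\Pi^{\mathrm T}\beta=\lambda\beta$, and hence

$$\Pi(t)c(s,t)=\Gamma(t,s)\Pi(s)^{\mathrm T}\beta(s)=\lambda c(s,t).$$

The spanning condition would then force $\Pi(t)=\lambda I_p$, a contradiction. This proves (b).

*Step 6: part (c).* Translate the two time scales so that $\mathcal I$ starts at zero and $u_1=0$. Put $\Delta=u_p$. Let $A$ solve (A.1), and set $\zeta(t)=A(t)X(t)$. Then

$$\mathrm{cov}\{\zeta_r(t),X(s)\}=\mathrm{cov}\{x(t-u_r),\zeta(s)\}. \tag{A.2}$$

If $t-u_r=t'-u_{r'}$, the variable $\zeta_r(t)-\zeta_{r'}(t')$ is thus uncorrelated with every $X(s)$. It lies in their span, so it is zero.

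In particular, $\zeta_1(t)=\zeta_p(t+\Delta)$ for $0\le t\le\Delta$. The left side involves $x$ only at times up to $t$, and the right side only at times from $t$ onwards. Linear independence gives $\zeta_1(t)=\lambda(t)x(t)$.

By (A.2), $\{\lambda(t)-\lambda(s)\}\,\mathrm{cov}\{x(t),x(s)\}=0$. Hence $\lambda$ is locally constant, and so constant, on $[0,\Delta]$. Finally,

$$\zeta_r(\Delta)=\zeta_1(\Delta-u_r)=\lambda x(\Delta-u_r)$$

for every $r$. Thus $A(\Delta)=\lambda I_p$, and Step 1 applies. $\square$

*Proof of Theorem 2.* There are $N=T-q-p+1$ responses. Number responses and predictors backwards in time, so that row $j$ of an admissible coefficient matrix is supported on columns $j-g,\ldots,j+h$. Here $g+h+1=p$, and $g$ is the number of leading coefficient functions that vanish. Then $B_{ja}=0$ for $a<j$, and $B_{jj}\ne0$. For an admissible matrix $D$, equation (4) is

$$\Phi_{B,G}(D)=DGB^{\mathrm T}-BGD^{\mathrm T}=0.$$

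For (a) and (b) it suffices to find one symmetric $G$, not necessarily positive definite, for which $\Phi_{B,G}$ has rank $Np-1$. A minor of that order is then the required polynomial.

*Step 1: reduction to one coefficient matrix.* Put $\Lambda=\mathrm{diag}(z^a)$ and $\Omega=\mathrm{diag}(z^{-j}/B_{jj})$. As $z\to0$, the matrix $\Omega B\Lambda$ tends to $E$, where $E_{ja}=1(a=j)$. Moreover,

$$\Phi_{\Omega B\Lambda,G}(\Omega D\Lambda)=\Omega\,\Phi_{B,\Lambda G\Lambda}(D)\,\Omega.$$

If $G$ works for $E$, it follows that $\Lambda G\Lambda$ works for $B$ when $z\ne0$ is small. We may thus take $B=E$.

*Step 2: a cyclic problem.* Let $G_{ab}=S_{ab}$, with indices read modulo $N$, for a symmetric $N\times N$ matrix $S$. Reducing column indices modulo $N$ maps the admissible $D$ bijectively to the $N\times N$ matrices $L$ supported on $k-j\in\{-g,\ldots,h\}$ modulo $N$. The equation becomes $LS=SL^{\mathrm T}$. Reflecting the indices if necessary, we assume $g\le h$.

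Let $d(j,k)$ denote cyclic distance, and take $S=I_N+\eta F$ with $F$ symmetric. The equations with $d(j,k)>h$ have a factor $\eta$. Dividing them by $\eta$ and letting $\eta\to0$ gives the system

$$L=L^{\mathrm T},\qquad(LF-FL)_{jk}=0\quad\text{for }d(j,k)>h. \tag{A.3}$$

It suffices to find $F$ for which (A.3) has only scalar solutions. Since $N>2h$, symmetry forces $L_{jk}=0$ for $d(j,k)>g$.

*Step 3: part (a).* Here $g=0$ and $N\ge2p+1$, so $L$ is diagonal. Let $F$ be the matrix of ones. Then $L_{jj}=L_{kk}$ whenever $d(j,k)\ge p$. This includes $k=j+p$ and $k=j+p+1$, so $L$ is scalar.

*Step 4: part (b).* First let $N=2\ell$, with $\ell=p+2=g+h+3$. Take $F=F_1+\eta'F_2$, where $F_2$ is the matrix of ones. The only nonzero entries of $F_1$ are $(F_1)_{j,j+\ell}=f_j$, where $f_{j+\ell}=f_j$ and $f_1,\ldots,f_\ell$ are distinct and positive. Then

$$(LF_1-F_1L)_{j,k+\ell}=L_{jk}f_k-f_jL_{j+\ell,k+\ell}. \tag{A.4}$$

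For symmetric $L$, the entries of $LF_1-F_1L$ at distances $h+1$ and $h+2$ vanish identically. Divide the corresponding equations in (A.3) by $\eta'$, and let $\eta'\to0$.

In the limiting system, (A.4) is zero whenever $1\le d(j,k)\le g$. The same holds after adding $\ell$ to both $j$ and $k$. Together these equations give $L_{jk}(f_k^2-f_j^2)=0$, so $L$ is diagonal. The equations at distances $h+1$ and $h+2$ then make it scalar. Hence (A.3) has only scalar solutions for small $\eta'\neq0$.

For $N>2p+4$, apply this result to every run of $2p+4$ consecutive responses and multiply the polynomials. The scale factors agree on overlapping runs because the rows of $B$ are nonzero.

*Step 5: part (c).* For $1\le N\le2p$, the solution space has dimension at least

$$Np-N(N-1)/2=N(2p+1-N)/2\ge p\ge2.$$

Take a solution $D$ that is not proportional to $B$, and put $\tilde B=B+\eta D$. This matrix has full row rank for small $\eta$. Define $R=BG-\tilde BG$ and $U=\tilde B^{\mathrm T}(\tilde B\tilde B^{\mathrm T})^{-1}$. By (4), $R\tilde B^{\mathrm T}$ is symmetric. Therefore

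$$\tilde G=G+UR+R^{\mathrm T}U^{\mathrm T}-UR\tilde B^{\mathrm T}U^{\mathrm T}$$

is symmetric and satisfies $\tilde B\tilde G=BG$.

As $\eta\to0$, the matrices $\tilde G$, $\mathrm{cov}(w)-\tilde G$ and $\mathrm{cov}(y)-\tilde B\tilde G\tilde B^{\mathrm T}$ tend to the covariance matrices of $x$, $e$ and $\epsilon$. They are positive definite for small $\eta\ne0$, so $\tilde B$ is compatible. $\square$

*Proof of Theorem 3.* The space $H=H_\tau$ is separable. Operators of the form (7) act on bounded Borel functions with values in $\mathbb R$ or $H$. Since $A_m$ is self-adjoint, (8) implies (4). We now assume (4).

*Step 1: inversion and growth.* In the norm $\sup_te^{-\kappa t}\|f(t)\|$, a kernel satisfying (C3) has operator norm at most

$$\omega(\delta)+e^{-\kappa\delta}\sup_t|\mathcal K|\{t,[0,t)\}.$$

This can be made arbitrarily small by choosing first $\delta$ and then $\kappa$.

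Put $V=\alpha^{-1}\mathcal K$. The series $B^{-1}=\sum_{k\ge0}(-V)^k\alpha^{-1}$ therefore converges. The total variation of the kernel of $V^k$ on $(t-\delta,t)$ is at most $\omega_V(\delta)^k$. It follows that $L=B^{-1}\tilde B$ has the form (7), with concurrent coefficient $m$ and a kernel satisfying (C3). If neither original kernel has mass on $(t-\delta,t)$, the same is true for $L$.

The weighted norm also gives, for bounded $f$,

$$\limsup_k\|L^kf(t)\|^{1/k}\le\sup|m|. \tag{A.5}$$

If $f$ vanishes on $[0,a]$, the same argument on $(a,b]$ gives

$$\limsup_k\|\{L-m(a)\}^kf(t)\|^{1/k}\le\sup_{a\le s\le b}|m(s)-m(a)|,\qquad a<t\le b. \tag{A.6}$$

*Step 2: a self-adjoint operator.* This step adapts the classical argument for symmetrizable operators (Lax, 1954). Let $G(s,t)=\langle x(s),x(t)\rangle$, and use subscripts to show the variable on which an operator acts. Operators in different variables commute by Fubini's theorem.

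Equation (4) is $B_s\tilde B_tG=\tilde B_sB_tG$. Applying $B_s^{-1}B_t^{-1}$ gives $L_tG=L_sG$. Consequently $\langle L^ix(s),L^jx(t)\rangle$ depends on $i$ and $j$ only through $i+j$.

For a finite sum $\xi_0=\sum_la_lx(t_l)$, put $\xi_k=\sum_la_lL^kx(t_l)$. Then

$$\|\xi_k\|^2=\langle\xi_{k-1},\xi_{k+1}\rangle\le\|\xi_{k-1}\|\,\|\xi_{k+1}\|.$$

If $\xi_1\ne0$, all these norms are positive and their successive ratios are nondecreasing. In every case,

$$\|\xi_1\|\le\|\xi_0\|\limsup_k\|\xi_k\|^{1/k}. \tag{A.7}$$

By (A.5) and (A.7), the map $\xi_0\mapsto\xi_1$ is well defined and extends to a bounded self-adjoint operator $A$ on $H$. Bounded operators commute with the integrals in (7). Hence

$$A^kx(t)=L^kx(t),\qquad\tilde Bx(t)=BLx(t)=A\{Bx(t)\}.$$

*Step 3: $A=A_m$.* Since $Lx(s)\in H_s$, the operator $A$ preserves every $H_t$. Being self-adjoint, it commutes with every $P_t$.

For $a<b$ put $Q=P_b-P_a$. The function $Qx$ vanishes on $[0,a]$, and its values on $(a,b]$ span a dense subspace of $QH$. Moreover,

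$$\{A-m(a)\}^kQx(t)=\{L-m(a)\}^k(Qx)(t).$$

Inequality (A.7) also holds for the iterates of the self-adjoint operator $A-m(a)$. Together with (A.6), it gives

$$\|\{A-m(a)\}Q\|\le\sup_{a\le s\le b}|m(s)-m(a)|.$$

On $H_0$ we have $A=m(0)$. For a partition $0=t_0<\cdots<t_k=\tau$, the subspaces $H_0$ and $(P_{t_i}-P_{t_{i-1}})H$ are orthogonal, reduce $A$ and sum to $H$. Therefore

$$\Big\|A-m(0)P_0-\sum_im(t_{i-1})(P_{t_i}-P_{t_{i-1}})\Big\|$$

is at most the largest oscillation of $m$ over the subintervals. Refining the partition proves (8).

*Step 4: cases (a) and (b).* In both cases every Riemann–Stieltjes approximation above equals $m(0)$ times the identity.

If $G$ is analytic, then $x$ has mean square derivatives of all orders, and

$$\|x^{(k)}(s)\|^2=\partial_1^k\partial_2^kG(s,s)\le M^{k+1}(k!)^2$$

for some $M$. Thus $s\mapsto\langle\xi,x(s)\rangle$ is analytic for every $\xi\in H$. If $\xi\perp H_t$ with $t>0$, this function vanishes identically, so $H_t=H$.

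*Step 5: case (c).* Subtract $m(0)B$ from $\tilde B$, so that $m(0)=0$. Suppose that $m(a)=0$ and $A=0$ on $H_a$, as holds for $a=0$.

For $a<t\le\min(a+\delta,\tau)$ we have $Lx(t)-m(t)x(t)\in H_a$. Hence $z(t)=x(t)-P_ax(t)$ satisfies

$$Lx(t)=Ax(t)=Az(t)=m(t)z(t).$$

If $m(t)\ne0$, then $Lx(t)\ne0$ by (C4), so $m(t)$ is an eigenvalue of $A$. A self-adjoint operator on a separable space has at most countably many eigenvalues. The continuous function $m$ therefore takes at most countably many values on this interval, and must equal $m(a)=0$ throughout it. Then $Ax(t)=0$ there too. Finitely many repetitions give $A=0$.

*Step 6: case (d).* For $r\le s$, the Markov property gives $P_rx(s)=\{G(s,r)/G(r,r)\}x(r)$. These coefficients multiply along increasing times and are nonzero for close times, so they never vanish.

Put $s=\tau-\Delta$. Both signals at time $\tau$ involve $x$ only on $[s,\tau]$. Thus

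$$P_sBx(\tau)=k\,x(s),\qquad P_s\tilde Bx(\tau)=\tilde k\,x(s),$$

and $k\ne0$ by assumption. Since $A$ commutes with $P_s$, we obtain $Ax(s)=(\tilde k/k)x(s)$. Applying $P_r$ gives the same relation for $x(r)$, for all $r\le s$. Taking $r=0$ shows that $\tilde k/k=m(0)$. Hence $A=m(0)$ on $H_s$, as required. $\square$

*Proof of Theorem 4.* Write $\|\cdot\|$ for the norm of $L^2[0,1]$. Write $\langle\cdot,\cdot\rangle_f$ and $\|\cdot\|_f$ for the inner product and norm on $[0,1]^2$ with weight $f(s)f(t)$. The letter $M$ denotes a constant that may change from line to line. Note that $\|D_ab\|_f\le M\|a\|_\infty\|b\|$.

*Step 1: stability of (6).* We claim that, for some $\kappa>0$,

$$\|D_cg\|_f^2\ge\kappa\|g\|^2\qquad\text{whenever }\textstyle\int g_1=0. \tag{A.8}$$

Otherwise there are such functions $g^{(k)}$ with unit norm and $\|D_cg^{(k)}\|_f\to0$. We may assume that they converge weakly.

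The matrix $\Sigma(t)=\int c(s,t)c(s,t)^{\mathrm T}ds$ is continuous, and it is positive definite by regularity. We have

$$\Sigma(t)g^{(k)}(t)=\int c(s,t)\,D_cg^{(k)}(s,t)\,ds+\int c(s,t)c(t,s)^{\mathrm T}g^{(k)}(s)\,ds.$$

The first term tends to zero in $L^2$. The second is a compact operator applied to $g^{(k)}$, and converges in $L^2$ to a continuous function. Thus $g^{(k)}$ converges in norm to a continuous solution $g$ of (6) with $\|g\|=1$. Regularity gives $g=\lambda\beta$, and $\int g_1=0$ forces $\lambda=0$. This contradiction proves (A.8).

*Step 2: the pilot estimates.* Consider averages over $k$ equal cells, where $k^2/n\to0$. By Chebyshev's inequality, all cell counts are of order $n/k$ with probability tending to one. Given the times, each average then has variance $O(k/n)$. The largest random error is therefore $O_p(kn^{-1/2})$, and the integrated squared random error is $O_p(k/n)$.

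The means are Lipschitz continuous and $c$ is continuous. Taking $k\asymp n^{1/3}$ and $k\asymp n^{2/5}$, we obtain

$$\|\hat c-c\|_\infty=o_p(1),\qquad\|r\|_\infty=o_p(1),\qquad\|r\|_f=O_p(n^{-2/3}),$$

where $r(s,t)=(\hat\mu_y-\mu_y)(s)\,(\hat\mu_W-\mu_W)(t)$. The estimated means are also uniformly consistent.

*Step 3: the linear system.* Condition on the first half of the sample, on the event that the pilots are bounded by a fixed large constant. Let $\hat\Psi(g,b)$ be the average of $D_{\hat c}g(S_i,S_i')Z_i(b)$ over the second half. Its conditional mean is

$$\Psi(g,b)=\langle D_{\hat c}g,D_{c+r}b\rangle_f.$$

By (A.8) and Step 2, $\Psi(g,g)\ge\kappa\|g\|^2/2$ on $\mathcal V_0$ with probability tending to one.

Let $\{\phi_k\}$ be the orthonormal basis of $\mathcal V$ formed by rescaled Legendre polynomials. It satisfies $\sum_k|\phi_k(t)|^2\le MJ$. By the fourth moment bound,

$$\mathrm{var}\,\hat\Psi(g,b)\le\frac Mn\,E\big[\{|g(S)|^2+|g(S')|^2\}\{|b(S)|^2+|b(S')|^2\}\big]. \tag{A.9}$$

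Hence $\sum_{k,l}\mathrm{var}\,\hat\Psi(\phi_k,\phi_l)\le MJ^2/n$, which tends to zero because $\nu>1/2$. With probability tending to one, therefore, $\hat\Psi(g,g)\ge\kappa\|g\|^2/4$ on $\mathcal V_0$. On this event (9) has a unique solution.

*Step 4: the rate.* Let $b_J$ be the $L^2$ projection of $\beta^*$ onto $\mathcal V$. It satisfies $\|b_J-\beta^*\|_\infty\le MJ^{-\nu}$, and its first component integrates to one. Since $D_c\beta^*=0$, we have for every $g\in\mathcal V$

$$|\Psi(g,b_J)|\le M\|g\|\,(J^{-\nu}+\|r\|_f).$$

As $b_J$ is bounded, (A.9) gives $\sum_k\mathrm{var}\,\hat\Psi(\phi_k,b_J)\le MJ/n$. Thus, uniformly in $g\in\mathcal V$,

$$|\hat\Psi(g,b_J)-\Psi(g,b_J)|\le\|g\|\,O_p\{(J/n)^{1/2}\}.$$

Finally, take $g=\hat\beta-b_J\in\mathcal V_0$. Equation (9) gives

$$\frac\kappa4\|g\|^2\le\hat\Psi(g,g)=-\hat\Psi(g,b_J)\le\|g\|\,O_p\{J^{-\nu}+n^{-2/3}+(J/n)^{1/2}\}.$$

The choice of $J$ and the bound on $b_J-\beta^*$ complete the proof. $\square$
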